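\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Imitating the minimum of a Gaussian vector with more variables.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\sim\mathcal{N}(0,\Sigma)$ be a nonsingular Gaussian vector with $n\ge2$ components. We ask whether the distribution of $X_{\min}:=\min(X_1,\dots,X_n)$ reveals that only finitely many variables are involved. It never does: we construct a centered Gaussian process of rank at most $n+2$, not reducible to finitely many variables, whose minimum has the same distribution. For $n=3$ and $\Sigma^{-1}\one>0$ we decide exactly when $X_{\min}$ is imitated by an inequivalent centered process, finite or not, whose increments span two dimensions, as those of $X$ do. Both answers occur on open sets of matrices. The proof classifies the triangles enclosing the origin that are determined by their circular transform among all convex bodies.
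\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)\sim\mathcal{N}(0,\Sigma)$, with $\Sigma$ nonsingular, and write $X_{\min}=\min(X_1,\dots,X_n)$ and $\one=(1,\dots,1)^t$. Restrepo, Marin and Solano \cite{RMS} showed that, if $n=3$ and $\Sigma^{-1}\one>0$ componentwise, then $\Sigma$ can be read from the distribution of $X_{\min}$, up to a permutation. Their observer is told that there are three variables. Does the distribution itself say how many variables there are, or at least that there are finitely many?

We show that it does not. For every $n\ge2$ and every nonsingular $\Sigma$, the variable $X_{\min}$ is distributed as the minimum of a centered Gaussian process that needs infinitely many indices. For $n\ge3$, the increments of this process span two more dimensions than those of $X$. Under the hypotheses of \cite{RMS}, we then determine exactly when an imitation is possible with no additional dimension. Sometimes one additional variable is enough. For instance, if $Z_1,Z_2,Z_3$ are independent standard normal variables, then
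\begin{equation}\label{eq:four}
\min\Bigl(\frac{Z_1}{7},\frac{Z_2}{5},Z_3\Bigr)\eqd
\min\Bigl(\frac{Z_1}{7},\frac{Z_2}{5},\frac{3Z_1+4Z_3}{25},\frac{-12Z_1+20Z_2+9Z_3}{25}\Bigr),
\end{equation}
and each variable on the right is the smallest with positive probability.

Identification problems of this type go back to Anderson and Ghurye \cite{AG}, who treated independent components, and to Basu and Ghosh \cite{BG}. Common correlations were studied in \cite{EM,DaiM}, and negative or nonpositive correlations in \cite{DM,BM}. Recently, Mulgund \cite[Proposition C.2]{M} characterized $n$ independent standard normal variables by their maximum among all centered Gaussian vectors of length $n$, singular ones included. The uniqueness results known to us either fix the number of components or restrict their dependence. In the other direction there is a classical coincidence: by the reflection principle, the minimum of Brownian motion on $[0,1]$ is distributed as $\min(Z_1,-Z_1)$. Our construction needs no symmetry and stays in finite dimension. It is modeled on Ehrhard's symmetrization \cite{E}, which replaces intervals by half-lines but does not keep a process centered. On the geometric side, \cite{RMS} proves that a triangle enclosing the origin is determined by its circular transform among such triangles, while Kim, Yaskin and Zvavitch \cite[Section 3]{KYZ} give noncongruent origin-symmetric convex bodies with equidistributed radial functions. Two devices used below, trading angle between monotone pieces of a function and rescaling the angle, appear in \cite{KYZ} for perturbations of a disc.

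Section \ref{sec:prelim} translates the question into the language of convex sets. Section \ref{sec:main} proves the main result, Theorem \ref{th:main}, except for the classification of triangles in Lemma \ref{lem:geo}, which occupies Section \ref{sec:circ}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Processes and convex sets}

Let $G$ be a standard Gaussian vector in $\R^d$. A nonempty compact convex set $K\subset\R^d$ defines the centered Gaussian process $(\langle x,G\rangle)_{x\in K}$, with minimum
\[
K_{\min}:=\min_{x\in K}\langle x,G\rangle=-h_K(-G),
\]
where $h_K$ is the support function. We write $\dim K$ for the dimension of the affine hull of $K$, which is the dimension of the space spanned by the increments of the process.

If $NN^t=\Sigma$ and $K_\Sigma$ is the convex hull of the rows of $N$, then $X_{\min}\eqd(K_\Sigma)_{\min}$. For nonsingular $\Sigma$, the set $K_\Sigma$ is a simplex of dimension $n-1$. In general the variables that matter are the extreme points of $K$, since a convex combination of other variables does not affect the minimum. Thus a process reduces to a finite, possibly singular, Gaussian vector exactly when $K$ is a polytope.

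\begin{definition}
Two compact convex sets, in possibly different Euclidean spaces, are \emph{equivalent} if a linear isometry between their linear spans carries one onto the other. A \emph{twin} of $K$ is a compact convex set $L$, not equivalent to $K$, such that $L_{\min}\eqd K_{\min}$.
\end{definition}

\subsection{Bodies and sections}

By a \emph{body} we mean a compact convex set $Q\subset\R^2$ with the origin in its interior. Two plane sets are \emph{congruent} if they differ by an orthogonal transformation. If $r_Q$ is the radial function of $Q$, the \emph{circular transform} of $Q$ is
\[
R_Q(\rho):=\bigl|\{\theta\in[0,2\pi):r_Q(\theta)\ge\rho\}\bigr|,\qquad\rho>0.
\]
For $\kappa>0$ put $K_\kappa(Q):=\kappa^{-1}\bigl(\{1\}\times(-Q^\circ)\bigr)\subset\R^3$, where $Q^\circ$ is the polar body. If $G=(G_1,G')$ and $\Theta$ is the polar angle of $G'$, then
\begin{equation}\label{eq:rep}
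K_\kappa(Q)_{\min}=\kappa^{-1}\bigl(G_1-\|G'\|/r_Q(\Theta)\bigr).
\end{equation}
An equivalence between $K_\kappa(Q)$ and $K_\kappa(Q')$ must fix $\kappa^{-1}e_1$, their point nearest to the origin. Hence these sets are equivalent if and only if $Q$ and $Q'$ are congruent.

Now let $n=3$, $\Sigma^{-1}\one>0$ and $\kappa:=\sqrt{\one^t\Sigma^{-1}\one}$. As in \cite{RMS}, choose the square root $N$ so that $Ne_1=\kappa^{-1}\one$, and write its rows as $\kappa^{-1}(1,-y_i)$. The $y_i$ are affinely independent, and the identity $N^t\Sigma^{-1}\one=\kappa e_1$ shows that a positive combination of them vanishes. Therefore the \emph{section}
\[
T_N:=\{w\in\R^2:\langle y_i,w\rangle\le1,\ i=1,2,3\}
\]
is a triangle enclosing the origin, and $K_\Sigma=K_\kappa(T_N)$. Reversing these steps shows that every triangle enclosing the origin is such a section.

Given a triangle $T$ enclosing the origin, with vertices $v_1,v_2,v_3$, let $S_i$ be the side opposite to $v_i$, and set
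\[
b_i:=\|v_i\|,\qquad a_i:=\operatorname{dist}(0,\text{line of }S_i),\qquad\delta_i:=\operatorname{dist}(0,S_i).
\]
The \emph{foot} of $S_i$ is the point of its line nearest to the origin. For $T=T_N$, the side $S_i$ lies on the line $\langle y_i,w\rangle=1$, and $(1,v_i)$ is proportional to $N^{-1}e_i$. This gives
\begin{equation}\label{eq:ab}
a_i^{-2}=\kappa^2\Sigma_{ii}-1,\qquad
b_i^2=\frac{\kappa^2(\Sigma^{-1})_{ii}}{(\Sigma^{-1}\one)_i^2}-1 .
\end{equation}
Moreover, the foot $y_i/\|y_i\|^2$ is interior to $S_i$ if and only if $\Sigma_{ij}<\Sigma_{ii}$ for both $j\ne i$.

\begin{definition}
A triangle enclosing the origin is \emph{ordered} if its vertices can be numbered so that
\begin{equation}\label{eq:ordered}
b_1<b_2<b_3,\qquad\delta_2\le\delta_3,\qquad\text{and either }\ \delta_1\le\delta_2\ \text{ or }\ \delta_1>b_1 .
\end{equation}
\end{definition}

\section{How to imitate the distribution of $X_{\min}$?}\label{sec:main}

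\subsection{Adding two dimensions}

Let $B\subset\R^3$ be the ball with center $e_1$ and radius $1$, so that $h_B(z)=z_1+\|z\|$. We fold a convex set along a hyperplane and attach a multiple of $B$ wherever a segment crossed that hyperplane.

\begin{lemma}\label{lem:fold}
Let $A\subset\R^{d-1}\times\R$ be a compact set on which the last coordinate takes both signs. Let $K=\conv A$, and let $\pi$ be the projection onto $\R^{d-1}$. Define $K^*\subset\R^{d-1}\times\R^3$ as the closed convex hull of the points $(\xi,|c|e_1)$, for $(\xi,c)\in A$, and of the balls
\[
\Bigl\{\frac{c'\xi+c\xi'}{c+c'}\Bigr\}\times\frac{cc'}{c+c'}\,B,
\qquad(\xi,c),\ (\xi',-c')\in A,\quad c,c'>0 .
\]
Then $K^*_{\min}\eqd K_{\min}$, the set $K^*$ is not a polytope, and $\dim K^*=\dim\pi(K)+3$.
\end{lemma}

\begin{proof}
Fix $g\in\R^{d-1}$, $t\in\R$ and $r>0$, and let $z$ be uniform on the sphere of radius $r$ in $\R^3$. We claim that
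\begin{equation}\label{eq:sphere}
\Prob\bigl(h_K(g,z_1)\le t\bigr)=\Prob\bigl(h_{K^*}(g,z)\le t\bigr).
\end{equation}
If $\langle\xi,g\rangle>t$ for some $(\xi,0)\in A$, both events are empty. Otherwise define, in $[-\infty,\infty)$,
\[
\beta:=\inf_{(\xi,c)\in A,\ c>0}\frac{t-\langle\xi,g\rangle}{c},\qquad
\alpha:=\inf_{(\xi',-c')\in A,\ c'>0}\frac{t-\langle\xi',g\rangle}{c'} .
\]
The first event is $-\alpha\le z_1\le\beta$. In the second event, the folded points impose $z_1\le\min(\alpha,\beta)$, and each ball imposes
\[
z_1+r\le\frac{t-\langle\xi,g\rangle}{c}+\frac{t-\langle\xi',g\rangle}{c'} .
\]
So the second event is $z_1\le\min(\alpha,\beta,\alpha+\beta-r)$. By Archimedes' theorem, $z_1$ is uniform on $[-r,r]$. The lengths that the two events cut from this interval are the positive parts of
\[
\min(\alpha,r)+\min(\beta,r)\qquad\text{and}\qquad r+\min(\alpha,\beta,\alpha+\beta-r,r).
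\]
Both numbers equal $\min(\alpha+\beta,\alpha+r,\beta+r,2r)$, which proves \eqref{eq:sphere}. Taking $(g,z)$ standard Gaussian and conditioning on $g$ and $\|z\|$, we get $K^*_{\min}\eqd K_{\min}$.

The set $K^*$ is invariant under the rotations of the last two coordinates. If it were a polytope, this connected group would fix each vertex, and hence every point of $K^*$. This is false on the balls. Finally, $K^*$ projects onto $\pi(K)$ and one of its fibers contains a three-dimensional ball, which gives its dimension.
\end{proof}

For $K=K_\Sigma$ we may take $A$ to be the set of vertices. Then $K^*$ is the convex hull of at most $n$ points and at most $n^2/4$ balls.

\subsection{Reducing the trivariate problem}

The next lemma extends the reduction of \cite{RMS} to competitors that are not known to be triangles.

\begin{lemma}\label{lem:reduce}
Let $n=3$ and $\Sigma^{-1}\one>0$, and let $L$ be a compact convex set with $\dim L\le2$. Then $L_{\min}\eqd X_{\min}$ if and only if $L$ is equivalent to $K_\kappa(Q)$ for a body $Q$ with $R_Q=R_{T_N}$.
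\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:rep}, because $G_1$, $\|G'\|$ and $\Theta$ are independent and $\Theta$ is uniform.

For the converse, let $\varphi$ be the standard normal density. For any body $Q$ we have $\Prob(G'\in sQ)\asymp\min(s^2,1)$, where $\asymp$ means equality up to bounded factors. Hence, for every $\lambda>0$, as $t\to\infty$,
\begin{equation}\label{eq:tail}
\Prob\bigl(K_\lambda(Q)_{\min}\ge t\bigr)=\int_0^\infty\varphi(\lambda t+s)\Prob(G'\in sQ)\,ds\asymp t^{-3}e^{-\lambda^2t^2/2}.
\end{equation}
Suppose that $L_{\min}\eqd X_{\min}$. This variable can be positive, so $0\notin L$. Let $x_0$ be the point of $L$ nearest to the origin, let $\lambda=1/\|x_0\|$, and let $V$ be a two-dimensional subspace containing $L-x_0$, enlarging the ambient space if necessary.

We claim that $x_0$ is interior to $L$ in the plane $x_0+V$. If it is not, then $V$ has an orthonormal basis $p,q$ such that, for some $C>0$,
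\[
\langle p,x_0\rangle=0,\qquad\langle q,x_0\rangle\ge0,\qquad L\subset x_0+[-C,C]\,p+[0,C]\,q .
\]
Indeed, if $x_0\perp V$, take for $q$ an inner normal of $L$ at $x_0$. Otherwise take the normalized projection of $x_0$ onto $V$, and use $\langle x-x_0,x_0\rangle\ge0$ for $x\in L$. Now $L_{\min}\ge t$ whenever
\[
\langle x_0,G\rangle\ge t+C/t,\qquad|\langle p,G\rangle|\le1/t,\qquad\langle q,G\rangle\ge0 .
\]
The second event is independent of the other two, and the third has probability at least $1/2$ given the first. Since also $L_{\min}\le\langle x_0,G\rangle$, there is $c>0$ such that, for large $t$,
\[
c\,t^{-2}e^{-\lambda^2t^2/2}\le\Prob(L_{\min}\ge t)\le e^{-\lambda^2t^2/2}.
\]
By \eqref{eq:tail}, the middle term has order $t^{-3}e^{-\kappa^2t^2/2}$. The exponents force $\lambda=\kappa$, and then the powers of $t$ give a contradiction. This proves the claim.

It follows that $x_0\perp V$ and that $L$ is equivalent to $K_\lambda(Q)$ for some body $Q$. By \eqref{eq:tail}, $\lambda=\kappa$. The characteristic function of $G_1$ has no zeros, so \eqref{eq:rep} determines the distribution of $\|G'\|/r_Q(\Theta)$. The characteristic function $2^{is/2}\Gamma(1+is/2)$ of $\ln\|G'\|$ has no zeros either, so the distribution of $r_Q(\Theta)$ is determined. That is, $R_Q=R_{T_N}$.
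\end{proof}

We are thus led to compare a triangle with all bodies.

\begin{lemma}\label{lem:geo}
Let $T$ be a triangle enclosing the origin. Every body $Q$ with $R_Q=R_T$ is congruent to $T$ if and only if $T$ is ordered. If $T$ is not ordered, the $b_i$ are distinct, and each foot is interior to its side, then $R_T=R_Q$ for a convex quadrilateral $Q$.
\end{lemma}

The proof is given in Section \ref{sec:circ}. Each behavior occurs:

\begin{example}\label{ex:open}
The triangle with vertices $(0,1)$, $(-3,-2)$, $(2,-4)$ has
\[
(b_1,b_2,b_3)=(1,\sqrt{13},\sqrt{20}),\qquad
(\delta_1,\delta_2,\delta_3)=\bigl(16/\sqrt{29},\,2/\sqrt{29},\,1/\sqrt2\bigr).
\]
It is ordered, and so are all nearby triangles.

If $\Sigma$ is diagonal with $\Sigma_{11}<\Sigma_{22}<\Sigma_{33}$, the feet of $T_N$ are interior, and \eqref{eq:ab} gives $b_1<b_2<b_3$ and $\delta_i=a_i=1/b_i$. Hence $\delta_2>\delta_3$. This triangle, and each nearby one, shares its transform with a quadrilateral.

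The equilateral triangle with center $0$ and inradius $1$ shares its transform with the curved body given by $r(\theta)=1/\cos(\theta/3)$, $|\theta|\le\pi$.
\end{example}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] Let $K\subset\R^d$ be nonempty, compact and convex. If $K$ lies in a ray from the origin, it has no twin. Otherwise it has a twin in $\R^{d+2}$ that is not a polytope, and if $\dim K\ge2$ this twin can be taken of dimension $\dim K+2$. In particular, for every nonsingular $\Sigma$ with $n\ge2$, the simplex $K_\Sigma$ has a twin that is not a polytope.
\item[(b)] Let $n=3$ and $\Sigma^{-1}\one>0$. Then $K_\Sigma$ has no twin of dimension less than $2$, and it has a twin of dimension $2$ if and only if $T_N$ is not ordered.
\item[(c)] Among the matrices in (b), those with no twin of dimension $2$ contain a nonempty open set. Those with a twin that is a quadrilateral contain a neighborhood of every diagonal matrix with distinct variances.
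\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\Prob(K_{\min}\ge0)\ge1/2$ if and only if $K$ lies in a ray, since two nonzero vectors with different directions already make this probability smaller. Thus lying in a ray is a property of the distribution. If $K=[\alpha,\beta]v$ with $\|v\|=1$ and $0\le\alpha\le\beta$, then $K_{\min}\eqd\alpha Z_1^+-\beta Z_1^-$, which determines $\alpha$ and $\beta$. So $K$ has no twin.

Otherwise $K$ contains nonzero points $x,x'$ with different directions, and $e:=x/\|x\|-x'/\|x'\|$ satisfies $\langle x,e\rangle>0>\langle x',e\rangle$. Apply Lemma \ref{lem:fold} with the last axis along $e$. Since $\dim K^*\ge\dim K+2$, the set $K^*$ is a twin. If $\dim K\ge2$, choose $x,x'$ instead in the orthogonal projection of $K$ onto the span of $K-K$. The form $\langle\cdot,e\rangle$ still takes both signs on $K$. Now $e$ is parallel to $K$, so $\dim\pi(K)=\dim K-1$ and $\dim K^*=\dim K+2$.

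(b) By Lemma \ref{lem:reduce}, the twins of dimension at most $2$ are, up to equivalence, the sets $K_\kappa(Q)$ with $R_Q=R_{T_N}$ and $Q$ not congruent to $T_N$. They have dimension $2$, and Lemma \ref{lem:geo} says when they exist.

(c) This follows from Example \ref{ex:open}, because $K_\kappa(Q)$ is a quadrilateral when $Q$ is.
\end{proof}

When $T_N$ is ordered, the least dimension of a twin of $K_\Sigma$ is therefore $3$ or $4$. We do not decide between these two values.

\section{The circular transform of a convex body}\label{sec:circ}

Picture a growing disc centered at the origin. The part of $\partial Q$ inside it consists of arcs that appear, lengthen and merge, and $R_Q$ records only the total speed of their ends. Convexity allows an end to speed up at any moment, but limits how quickly it can slow down. We will see that an ordered triangle always makes the extreme choice: it joins the fastest ends available, and it only speeds up the fastest end. This leaves no freedom to a body with the same total speed.

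\subsection{Branches and profiles}

Let $Q$ be a body, $r=r_Q$ and $h=1/r$. Since $h$ is the support function of $Q^\circ$, the distribution $\mu:=h''+h$ is a nonnegative measure. Conversely, every positive continuous $2\pi$-periodic function with this property comes from a body (see \cite{S} for support functions and polarity). In particular $h'$ has one-sided limits, with $h'_-\le h'_+$, and
\begin{equation}\label{eq:energy}
d(h^2+h'^2)=(h'_-+h'_+)\,d\mu .
\end{equation}

The \emph{level} of a boundary point is its norm. A \emph{valley} is a point where $r$ has a local minimum, strict or not, and a \emph{peak} is a point where it has a local maximum. At a valley $h'_-=h'_+=0$, so the line perpendicular to the radius supports $Q$.

Suppose that $Q$ has finitely many valleys. Between consecutive ones $r$ has no local minimum, so it strictly increases and then strictly decreases. Thus valleys and peaks alternate, and they cut $\partial Q$ into monotone \emph{branches}. A branch from level $\alpha$ to level $\beta$ is \emph{present} at each $\rho\in[\alpha,\beta)$. Let $a(\rho)$ be the distance from the origin to its tangent line at level $\rho$; at a corner we use the tangent on the side of increasing $\rho$. Then $a^{-2}=h^2+h'^2$. Hence $a$ is right-continuous, $a(\alpha)=\alpha$, and by \eqref{eq:energy} $a$ is nondecreasing.

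Define the \emph{profile} of the branch by
\[
f(\rho):=\frac{h}{|h'|}=u_{a(\rho)}(\rho)\in(0,\infty],
\qquad\text{where}\quad u_c(\rho):=\frac{c}{\sqrt{\rho^2-c^2}} .
\]
If $\theta(\rho)$ is the polar angle along the branch, then $f=\rho|\theta'|$ almost everywhere. A straight piece at distance $c$ from the origin has profile $u_c$, and $u_c$ increases with $c$. Since $a=\rho f/\sqrt{1+f^2}$, the properties of $a$ become:
\begin{enumerate}
\item[(P1)] $f$ is right-continuous, $f(\alpha)=\infty$, and $f(\rho-)\le f(\rho)$. If $c\le\rho_0$ and $f(\rho_0)\ge u_c(\rho_0)$, then $f\ge u_c$ from $\rho_0$ on.
\item[(P2)] $\rho f'+f+f^3\ge0$ at almost every level where $f$ is finite, with equality on straight pieces.
\end{enumerate}

\subsection{The branches of a triangle}

From now on $T$ is a triangle enclosing the origin, with $b_1\le b_2\le b_3$, and we abbreviate $u_{a_i}$ to $u_i$.

If the foot of $S_i$ is interior to $S_i$, it is a valley and $\delta_i=a_i$. Otherwise the point of $S_i$ nearest to the origin is a vertex $v$, and $S_i$ makes an angle $\phi'\ge\pi/2$ with the segment $[v,0]$. We then call $v$ a \emph{step}. The other side at $v$ makes an angle $\phi<\pi-\phi'$ with that segment. So $v$ lies inside a branch, and there $a(\rho)$ jumps strictly upward, from $\|v\|\sin\phi$ to $\|v\|\sin\phi'$. The angle of $T$ at a step is obtuse. Hence there is at most one step, and at most one foot fails to be interior. The remaining vertices are peaks, and a step is never a farthest vertex.

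When $b_1<b_2<b_3$ there are three cases:
\begin{itemize}
\item \textbf{Case I:} There is no step.
\item \textbf{Case II:} $v_1$ is a step. There the profile passes from the smaller to the larger of $u_2,u_3$.
\item \textbf{Case III:} $v_2$ is a step. There the profile passes from $u_3$ to $u_1$, so $a_3<a_1$ and $\delta_1=b_2$.
\end{itemize}
In each case,
\begin{equation}\label{eq:delta}
\delta_2\le\delta_3\iff a_2\le a_3,\qquad\text{and then }\ \delta_2=a_2<b_1 .
\end{equation}

Let $F(\rho)$ be the sum of the profiles of the branches of $T$ present at $\rho$. Then
\[
2\pi-R_T(\rho)=\int_0^\rho F(s)\,\frac{ds}{s}.
\]

\begin{lemma}\label{lem:count}
Let $Q$ be a body with $R_Q=R_T$. At each level, $Q$ has at most as many valleys as $T$. Moreover, for every $\rho$, the profiles of the branches of $Q$ present at $\rho$ add up to $F(\rho)$.
\end{lemma}

\begin{proof}
Near a valley of level $\alpha$ and angle $\theta_0$ we have $\alpha\le r_Q(\theta)\le\alpha/\cos(\theta-\theta_0)$. So, if $Q$ has $j$ distinct valleys of level $\alpha$, then
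\[
R_Q(\alpha)-R_Q(\rho)\ge2j\arccos(\alpha/\rho)
\]
for $\rho$ slightly larger than $\alpha$. If $T$ has $k$ valleys of level $\alpha$, then, as $\rho\downarrow\alpha$,
\[
R_T(\alpha)-R_T(\rho)=(2k+\epsilon)\arccos(\alpha/\rho)+O(\rho-\alpha),
\]
where $\epsilon=1$ if a foot of level $\alpha$ is a vertex, and $\epsilon=0$ otherwise. Since $\arccos(\alpha/\rho)\asymp\sqrt{\rho-\alpha}$, we get $j\le k$.

In particular $Q$ has finitely many branches. The angles they sweep below level $\rho$ are nondecreasing functions of $\rho$ with absolutely continuous sum $2\pi-R_T(\rho)$. So each of them is absolutely continuous, and a branch is determined up to congruence by its profile. Differentiation gives the second assertion almost everywhere, and right-continuity gives it everywhere.
\end{proof}

\subsection{Recovering an ordered triangle}

\begin{proof}[Proof of Lemma \ref{lem:geo} when $T$ is ordered]
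Assume \eqref{eq:ordered}, and let $R_Q=R_T$. By \eqref{eq:ordered} and \eqref{eq:delta}, no valley of $T$ has the level of a vertex. Hence $F$ jumps strictly downward at the level of each peak of $T$. By (P1) and Lemma \ref{lem:count}, a branch of $Q$ must end there. Thus $Q$ has at least as many peaks as $T$, and at most as many valleys. Peaks and valleys are equal in number, so those of $Q$ have the same levels as those of $T$, with multiplicities.

The \emph{arcs} of $Q$ at level $\rho$ are the components of $\{x\in\partial Q:\|x\|<\rho\}$. Say that $Q$ \emph{matches} $T$ at $\rho$ if there is a bijection between their arcs that pairs congruent arcs. This holds for small $\rho$, where there are no arcs. At level $b_3$ each boundary, with one point removed, is a single arc. So it suffices to carry the matching up to $b_3$.

\emph{Between vertices.} Suppose that $Q$ matches $T$ at $\rho_0$, and that no $b_i$ lies in $[\rho_0,\rho_1)$. The matching pairs the branches that arrive at $\rho_0$. Those that start in $[\rho_0,\rho_1)$ can be paired by their initial levels, and no branch ends in this interval. On it, each profile of $T$ is a single function $u_c$, and by (P1) the paired profile of $Q$ is at least $u_c$. The sums agree, so the profiles agree. Hence $Q$ matches $T$ at $\rho_1$.

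It remains to pass from a matching at $b\in\{b_1,b_2\}$ to a matching slightly above $b$.

\emph{Crossing a peak.} Both boundaries join two ends at level $b$. These ends belong to different arcs, since a boundary cannot close up before $b_3$. Let $\sigma_Q$ and $\sigma_T$ be the sums of the limits at $b$ of the two profiles that end. By (P1),
\[
F(b-)-\sigma_T=F(b)\ge F(b-)-\sigma_Q ,
\]
so $\sigma_Q\ge\sigma_T$.

If $b=b_1$, the arcs are chords at distances $a_2$ and $a_3$, together with a chord at distance $a_1$ if $\delta_1<b_1$. In the latter event $a_1\le a_2\le a_3$. Since $\sigma_T=u_2(b)+u_3(b)$, the body $Q$ must also join chords at distances $a_2$ and $a_3$. A chord is symmetric, so the choice of its end does not matter.

If $b=b_2$, there are two arcs: a chord at distance $a_1$, and the broken line through $v_1$, whose ends have profiles $u_2\le u_3$. Since $\sigma_T=u_1(b)+u_3(b)$, the body $Q$ must use an end of the broken line with profile $u_3$. If both ends qualify, then $a_2=a_3$ and the broken line is symmetric.

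In both situations $Q$ makes the same junction as $T$, up to congruence. Its surviving profiles are bounded below by those of $T$ and have the same sum. So they coincide with them slightly above $b$.

\emph{Crossing a step.} Neither boundary has a peak or a valley at level $b$. Let $\ell_1,\dots,\ell_m$ be the straight profiles that arrive at $b$, continued by the same formulas. In $T$ one of them, $u$, is replaced by a straight profile $\tilde u>u$. This $u$ is the largest of the $\ell_j$. Indeed, in Case III they are $u_2\le u_3=u$. In Case II they are two copies of $u=u_2$ and, only if $a_1\le a_2$, two copies of $u_1$.

On a short interval $(b,b+\varepsilon)$, the profiles of $Q$ are $f_j=\ell_j+d_j$, where $d_j\ge0$ by (P1) and $\sum d_j=D:=\tilde u-u>0$. Sum (P2) over the branches of $Q$, and use its equality case for $T$. Almost everywhere, this gives
\[
\sum f_j^3\ \ge\ -\rho F'-F\ =\ \sum\ell_j^3+(u+D)^3-u^3 ,
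\]
that is,
\[
\sum\bigl(3\ell_j^2d_j+3\ell_jd_j^2+d_j^3\bigr)\ \ge\ 3u^2D+3uD^2+D^3 .
\]
Since $\ell_j\le u$ and $\sum d_j=D$, this is possible only if a single $d_j$ equals $D$ and the corresponding $\ell_j$ equals $u$. By (P1), a profile that reaches $\tilde u$ stays at least $\tilde u$, so the index $j$ is the same throughout the interval. Thus $Q$ also replaces one profile $u$ by $\tilde u$ and keeps the others. The choice of that profile does not matter. In Case II the candidates are ends of congruent chords. In Case III there are two candidates only if $a_2=a_3$, and then the single arc is symmetric. Hence the matching extends past $b$.
\end{proof}

\subsection{Imitating the other triangles}

We first prove a converse to Lemma \ref{lem:count}.

\begin{lemma}\label{lem:glue}
Consider a cyclic list of an even number of right-continuous functions $f_j:[\alpha_j,\beta_j)\to(0,\infty]$, in which consecutive functions alternately share their initial and their final level. Assume that their sum is $F$ and that $f_j(\alpha_j)=\infty$. Assume also that each $f_j$ is finite, smooth and satisfies $\rho f_j'+f_j+f_j^3\ge0$, except at finitely many levels where it does not jump downward. Then the $f_j$ are the profiles of a body $Q$ with $R_Q=R_T$.
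\end{lemma}

\begin{proof}
Run through the intervals alternately outward and inward, sweeping the angle $f_j(\rho)\,|d\rho|/\rho$. The total angle is $\int F\,d\rho/\rho=2\pi$. We obtain a positive continuous periodic function $r$ with the same distribution as $r_T$. Let $h=1/r$, so that $|h'|=h/f_j$. On each smooth piece $h'\ne0$ and $h^2+h'^2$ is nonincreasing in $\rho$, so $h''+h\ge0$ there. At a valley $h'$ vanishes from both sides. At a peak it passes from a nonpositive to a nonnegative value. At the other exceptional points it does not jump downward, because $f_j$ does not. Hence $h''+h$ is a nonnegative measure.
\end{proof}

The differential inequality is preserved by sums, since $(f+g)^3\ge f^3+g^3$. It also holds for $f=u_i+u_j-u_k$ when $a_k<\min(a_i,a_j)$, because then
\begin{equation}\label{eq:curved}
\rho f'+f+f^3=f^3-u_i^3-u_j^3+u_k^3=3(u_i-u_k)(u_j-u_k)(u_i+u_j)>0 .
\end{equation}
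A piece with this last profile is curved.

We also use \emph{flips}. Given a portion of $\partial T$ whose endpoints have the same level, reflect it in the line through the origin that exchanges the endpoints. This preserves $F$, so the hypotheses of Lemma \ref{lem:glue} need checking only at the two endpoints.

\medskip
\begin{proof}[Proof of Lemma \ref{lem:geo} when $T$ is not ordered]
There are four ways in which \eqref{eq:ordered} can fail. In each we produce profiles to which Lemma \ref{lem:glue} applies.

\emph{1. Two peaks have the same level $b$.} We name branches by their profiles. Among the four branches ending at these peaks, let $f$ have the highest initial level $\alpha$. Let $g$ be the other branch ending at the peak of $f$, and let $\tilde f$ be the other branch starting at the valley of $f$. Choose a branch $k\ne\tilde f$ that ends at the second peak. Replace the three consecutive branches $g,f,\tilde f$ by a single one, equal to $g$ below $\alpha$ and to $\tilde f$ from $\alpha$ on. On $[\alpha,b)$, replace $k$ by $k+f+g$. The sum is unchanged, and no downward jump is created, since $f(\alpha)=\tilde f(\alpha)=\infty$. The new body has fewer peaks than $T$.

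\emph{2. A peak and a step have the same level $b$.} Then $b=b_1=b_2<b_3$, and we may take $v_2$ to be the step. Let $\phi_i=\arcsin(a_i/b)$, so that $u_i(b)=\tan\phi_i$. The angles of $T$ at $v_1$ and $v_2$ are $\phi_2+\phi_3$ and $\phi_3+\pi-\phi_1$. Their sum is less than $\pi$, so $\phi_2+2\phi_3<\phi_1\le\pi/2$. Therefore
\[
u_2(b)+2u_3(b)<u_1(b).
\]
Take just two branches, from level $c=\min(a_2,a_3)$ to level $b_3$. Below $\max(a_2,a_3)$ both have profile $u_c$. From there on the first has profile $u_2$, while the second has profile $u_2+2u_3$ up to $b$ and $u_1$ afterwards. The sum is $F$ and all jumps are upward. The new body has one peak, whereas $T$ has two.

\emph{3. The $b_i$ are distinct and $\delta_2>\delta_3$.} By \eqref{eq:delta}, $a_2>a_3$. In Cases I and II, let $w$ be the point of $S_2$ of level $b_2$, and flip the broken line $wv_1v_2$. At $v_2$ there is still a peak. At $w$ the profile now jumps upward from $u_3$ to $u_2$. The result is a convex quadrilateral.

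In Case III, the two branches present on $[b_2,b_3)$ have profiles $u_1$ and $u_2$, preceded by $u_3$ and $u_2$ respectively. Replace them on this interval by $u_3$ and $u_1+u_2-u_3$ respectively. Since $a_3<\min(a_1,a_2)$, \eqref{eq:curved} gives a body with a curved piece.

\emph{4. The $b_i$ are distinct, $\delta_2\le\delta_3$ and $\delta_2<\delta_1\le b_1$.} Case III is excluded, and $a_2<a_1\le b_1$. In Case I, let $w$ be the point of level $b_1$ on the closed segment from the foot of $S_1$ to $v_2$, and flip the broken line $v_1v_3w$. At $w$ the profile now jumps upward from $u_2$ to $u_1$. At $v_1$ there is a peak if $a_1<b_1$, and an upward jump from $u_3$ to $u_1$ if $a_1=b_1$. The result is a convex quadrilateral.

In Case II, the branches ending at $v_2$ have profiles $u_3$ and $u_1$ on $[b_1,b_2)$, and the first is preceded by $u_2$. Replace them on this interval by $u_2$ and $u_1+u_3-u_2$ respectively. Since $a_2<\min(a_1,a_3)$, \eqref{eq:curved} again gives a body with a curved piece.

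None of these bodies is congruent to $T$. In Case I we obtained a quadrilateral each time, which proves the last assertion of the lemma.
\end{proof}

\begin{example}
To obtain \eqref{eq:four}, apply the flip of part 3 to $X=(Z_1/7,Z_2/5,Z_3)$. In the coordinates $Z_i$, the cone over $T_N$ is the positive orthant. The origin of the section corresponds to the direction $(7,5,1)$, the vertex $v_i$ to $e_i$, and the point $w$ to $(3,0,4)/5$. The flip is the reflection exchanging $e_2$ and $(3,0,4)/5$, which sends $e_3$ to $(-12,20,9)/25$. The quadrilateral keeps $S_1$ and part of $S_2$, and gains the reflections of $S_3$ and of the rest of $S_2$. These four sides give the four variables in \eqref{eq:four}.
\end{example}

\end{document}
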